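\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\good}{\mathtt{g}}
\newcommand{\bad}{\mathtt{b}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Random Coding Bound for Finite-State Fading Channels
and a Simpler Proof of Its Gilbert-Elliott Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a codeword is not much longer than the memory of the channel, its reliability depends on the states in which the transmission starts and ends.
Hamidi-Sepehr, Chamberland and Pfister quantified this dependence for random codes under maximum-likelihood decoding, on finite-state channels whose states evolve independently of the input and are known at the receiver.
Their result is an exponential bound averaged over state types, with hypergeometric formulas for the weights in the two-state case.
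This article proves both parts from first principles.
The bound follows from a condensed form of Gallager's argument, for which no new idea is claimed.
The simplification lies in the weights.
All four formulas are read from one identity between events, which compares independent binomial counts, so no path enumeration, generating function or recursion is needed.
The same identity yields the Bessel densities of the rare-transition regime.
\end{abstract}

\section{Introduction}

Delay constraints often force a wireless link to use codewords that span only a few changes of the channel state.
Decoding failures then come in bursts.
To study the resulting queue, one needs the joint probability that a block fails and leaves the channel in a given state, conditioned on the state in which it began.

Hamidi-Sepehr, Chamberland and Pfister~\cite{HCP12} bounded this probability in two steps.
Their Theorem~2 gives a weighted sum of exponential terms, one for each type of the state sequence.
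Their Theorem~3 makes the sum explicit for the Gilbert-Elliott channel by evaluating the weights.
The first step invokes Gallager's coding theorem~\cite{Gal65,Gal68}, and so does the sharper journal version~\cite[Proposition~2]{HCP14}.
The second step, which has the longer proof, starts from the occupation-time formulas of Gabriel~\cite{Gab59} and Pedler~\cite{Ped71} and splits them by the parity of the number of transitions.

Occupation-time formulas have been derived in several ways.
One can enumerate paths by their runs~\cite{Gab59,Sha25}, a method that extends to more states~\cite{Pem26}.
One can invert a generating function~\cite{Ped71,Pol25}.
One can also verify a proposed formula against a second-order recursion, as in~\cite[Propositions~4.1 and~5.1]{DK11}, where the final state is retained.

This article avoids these calculations.
Each state is given its own sequence of coins, which decide when the channel leaves that state.
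A prescribed type and final state then amount to one comparison of the two numbers of heads.
The hypergeometric function appears as the probability of a tie.
Running a separate clock in each state is an old device.
It underlies the sojourn-time formulas of Tak\'acs~\cite{Tak57}, and Anderson's proof~\cite{And77} of Kingston's theorem on serving rules~\cite{Kin76}; see also~\cite{BIKS18}.
Our contribution is to use it to identify the joint event of type and final state, so that the formulas of~\cite{HCP12} emerge directly in their stated form.

The extent of the simplification should be clear at the outset.
For the general bound taken alone, we have not found an argument simpler than Gallager's.
Section~\ref{sec:bound} applies his argument directly, which removes the intermediate statements of~\cite{HCP12} and the appeal to the coding theorem.
The new proof, in Section~\ref{sec:type}, concerns the weights.
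Together, the two sections establish Theorems~2 and~3 of~\cite{HCP12} at full strength, and they rely on none of the cited results.

\section{Channel Model and Exponential Bound}\label{sec:bound}

The input, output and state alphabets are finite.
The states $S_0,\ldots,S_N$ form a Markov chain with transition probabilities $P(s'|s)$, and each state $s$ carries a channel $W_s(y|x)$.
Given the input word and $S_0=s_0$, the outputs and the remaining states have distribution
\begin{equation}\label{eq:model}
\prod_{t=1}^N P(s_t|s_{t-1})\,W_{\sigma_t}(y_t|x_t),
\end{equation}
where $\sigma_t$ is the state that governs symbol $t$.
The conventions $\sigma_t=s_t$ and $\sigma_t=s_{t-1}$ both occur in~\cite{HCP12}, and this section holds for either.

\begin{assumption}\label{as:main}
The channel obeys \eqref{eq:model}.
The code has $M=e^{NR}\ge2$ words of length $N$, whose symbols are drawn independently from a distribution $Q$.
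The receiver knows the states and decodes by maximum likelihood.
Ties may be counted as failures.
\end{assumption}

The type $T$ of a state sequence records the fraction $T(s)$ of the $N$ symbols that are governed by each state $s$.
Let $P_{T,d|c}$ be the probability that the type is $T$ and $S_N=d$, given $S_0=c$.
For $0\le\rho\le1$, define
\[
\mu_s(y)=\sum_x Q(x)W_s(y|x)^{\frac1{1+\rho}},\qquad
G_s(\rho)=\sum_y\mu_s(y)^{1+\rho},\qquad
E_0(\rho,Q,T)=-\sum_s T(s)\ln G_s(\rho).
\]
The last quantity is the exponent $E_{0,N}$ of~\cite{HCP12}.

\begin{theorem}\label{thm:bound}
Under Assumption~\ref{as:main}, for all states $c$ and $d$,
\begin{equation}\label{eq:bound}
\Pr(\text{failure},\,S_N=d\mid S_0=c)
\le\sum_T P_{T,d|c}\,\min_{0\le\rho\le1}e^{-N(E_0(\rho,Q,T)-\rho R)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Relabel the codewords so that the first one is sent, and condition on the whole state path.
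By \eqref{eq:model}, this leaves the distribution of the code unchanged.
Fix $\rho$ and an output word $\underline y$, and put
\[
a_i=\prod_{t=1}^N W_{\sigma_t}\bigl(y_t|X_t(i)\bigr)^{\frac1{1+\rho}},
\]
where $X_t(i)$ is symbol $t$ of codeword $i$.
The $a_i$ are independent, each has mean $\prod_t\mu_{\sigma_t}(y_t)$, and $a_i^{1+\rho}$ is the likelihood of codeword~$i$.
A failure requires $a_1\le a_2+\cdots+a_M$.
Hence the probability of receiving $\underline y$ and failing is at most
\[
\E\bigl[a_1^{1+\rho}\,\mathbf 1\{a_1\le a_2+\cdots+a_M\}\bigr]
\le\E\bigl[a_1(a_2+\cdots+a_M)^\rho\bigr]
\le M^\rho\prod_{t=1}^N\mu_{\sigma_t}(y_t)^{1+\rho}.
\]
The last step uses independence and the concavity of $z\mapsto z^\rho$, with $0^0=1$.
Summing over $\underline y$ gives
$M^\rho\prod_tG_{\sigma_t}(\rho)=e^{-N(E_0(\rho,Q,T)-\rho R)}$,
where $T$ is the type of the path.
Now minimize over $\rho$, multiply by the probability of the path, and sum over the paths from $c$ to $d$.
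\end{IEEEproof}

Inequality \eqref{eq:bound} is the form given in~\cite[Proposition~2]{HCP14}.
Using the same $\rho$ for every type gives~\cite[Theorem~2]{HCP12}.

As an example, consider the Gilbert-Elliott channel.
It has a good state $\good$ and a bad state $\bad$, with $P(\bad|\good)=\alpha$ and $P(\good|\bad)=\beta$.
In state $s$, it is a binary symmetric channel with crossover probability $\varepsilon_s$.
For uniform inputs,
\[
G_s(\rho)=2^{-\rho}\Bigl(\varepsilon_s^{\frac1{1+\rho}}+(1-\varepsilon_s)^{\frac1{1+\rho}}\Bigr)^{1+\rho}.
\]
If $m$ symbols are governed by the good state, the exponential term in \eqref{eq:bound} equals $e^{\rho NR}G_\good(\rho)^mG_\bad(\rho)^{N-m}$.
Only the weights $P_{T,d|c}$ remain to be found.

\section{Distribution of the State Type for the Gilbert-Elliott Channel}\label{sec:type}

Let $n_\good$ be the number of good states among $S_0,\ldots,S_{N-1}$, which corresponds to $\sigma_t=s_{t-1}$.
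Remark~\ref{rem:shift} covers the other convention.
For $m+n=N$, write
\[
p_{cd}(m,n)=\Pr(n_\good=m,\,S_N=d\mid S_0=c).
\]
Let $H(m,n)$ be the probability that independent $\mathrm{Binomial}(m,\alpha)$ and $\mathrm{Binomial}(n,\beta)$ variables are equal, and set $H=0$ when an argument is $-1$.
For $\alpha,\beta<1$ and $\lambda=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}$, this reads
\begin{equation}\label{eq:H}
H(m,n)=(1-\alpha)^m(1-\beta)^n\sum_{k\ge0}\binom mk\binom nk\lambda^k
=(1-\alpha)^m(1-\beta)^nF(-n,-m;1;\lambda),
\end{equation}
since the sum is the defining series of the hypergeometric function $F$.

\begin{theorem}\label{thm:type}
For all $\alpha,\beta\in[0,1]$ and all integers $m,n\ge0$,
\begin{align*}
p_{\good\good}(m,n)&=H(m,n)-(1-\beta)H(m,n-1),&
p_{\bad\good}(m,n)&=\beta H(m,n-1),\\
p_{\bad\bad}(m,n)&=H(m,n)-(1-\alpha)H(m-1,n),&
p_{\good\bad}(m,n)&=\alpha H(m-1,n).
\end{align*}
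\end{theorem}

\begin{IEEEproof}
Both sides are polynomials in $\alpha$ and $\beta$, so we may assume $\alpha,\beta>0$.
Give the good and bad states their own sequences of independent coins, with probabilities of heads $\alpha$ and $\beta$.
At each time, the chain tosses the next coin of its current state and switches on heads.
Let $A_m$ count the heads among the first $m$ good coins, and $B_n$ those among the first $n$ bad coins.
Thus $H(m,n)=\Pr(A_m=B_n)$.
Put $\kappa=0$ if $S_0=\good$ and $\kappa=1$ if $S_0=\bad$.

Cut the infinite state sequence at each switch from $\bad$ to $\good$, and number the pieces $0,1,2,\ldots$
Within a piece, the good visits come first.
The $j$th bad visit lies in piece $B_{j-1}$.
Because the two kinds of switches alternate, the $(m+1)$th good visit lies in piece $A_m+\kappa$.
The event $\{n_\good=m,\,S_{m+n}=\good\}$ says that this good visit falls between the $n$th and $(n+1)$th bad visits.
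Therefore, almost surely,
\begin{equation}\label{eq:event}
\{n_\good=m,\ S_{m+n}=\good\}=\{B_{n-1}<A_m+\kappa\le B_n\}.
\end{equation}

For $n=0$, the left inequality is omitted, and the probability is $H(m,0)$ if $\kappa=0$ and zero if $\kappa=1$.
For $n\ge1$, the event says that the $n$th bad coin is heads and $A_m+\kappa=B_n$.
\begin{itemize}
\item If $\kappa=1$, this is $\{\text{heads},\,A_m=B_{n-1}\}$, of probability $\beta H(m,n-1)$.
\item If $\kappa=0$, this is $\{A_m=B_n\}$ with its subset $\{\text{tails},\,A_m=B_{n-1}\}$ removed, of probability $H(m,n)-(1-\beta)H(m,n-1)$.
\end{itemize}
Exchanging the two states gives the other two formulas.
\end{IEEEproof}

Substituting \eqref{eq:H} with $n=N-m$ and $0<m<N$ gives the four expressions of~\cite[Theorem~3]{HCP12}:
\begin{align*}
p_{\good\good}&=(1-\alpha)^m(1-\beta)^n\{F(-n,-m;1;\lambda)-F(-n+1,-m;1;\lambda)\},\\
p_{\good\bad}&=\alpha(1-\alpha)^{m-1}(1-\beta)^nF(-n,-m+1;1;\lambda),\\
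p_{\bad\good}&=\beta(1-\alpha)^m(1-\beta)^{n-1}F(-n+1,-m;1;\lambda),\\
p_{\bad\bad}&=(1-\alpha)^m(1-\beta)^n\{F(-n,-m;1;\lambda)-F(-n,-m+1;1;\lambda)\}.
\end{align*}
The boundary values listed there are also cases of Theorem~\ref{thm:type}.
For $N\ge1$, they are $p_{\good d}(0,N)=p_{\bad d}(N,0)=0$, $p_{\good\good}(N,0)=(1-\alpha)^N$ and $p_{\bad\bad}(0,N)=(1-\beta)^N$.

The most elementary earlier proof known to us is run enumeration.
It fixes the number of runs, counts the compositions of each occupation time, computes the probability of a path, and sums.
Equal and unequal end states need separate counts, and Pascal's rule is then used to reach the differences above.
Identity \eqref{eq:event} replaces these steps and treats both initial states at once.
It also explains each difference as the removal of one event from another.

\begin{remark}\label{rem:shift}
If $\sigma_t=s_t$, the type counts the good states among $S_1,\ldots,S_N$.
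On a path from $c$ to $d$, this number is $n_\good-\mathbf 1\{c=\good\}+\mathbf 1\{d=\good\}$, so Theorem~\ref{thm:type} applies after a shift of $m$.
For instance, the weight from $\good$ to $\bad$ becomes $\alpha H(m,n-1)$.
This is the expression reached in the appendix of~\cite{HCP12}, whereas the theorem stated there follows the convention used above.
\end{remark}

We turn to the rare-transition regime, where $N\alpha$ and $N\beta$ stay fixed as $N$ grows.
The binomial counts in \eqref{eq:event} become Poisson counts.
This gives~\cite[Lemma~2]{HCP12}, together with an explicit error estimate.

\begin{lemma}\label{lem:rare}
Fix $u,v>0$, and let $\alpha=u/N$ and $\beta=v/N$ for $N>\gamma=\max(u,v)$.
For $0<x<1$, put $w=e^{-ux-v(1-x)}$ and $z=2\sqrt{uvx(1-x)}$, and define
\begin{align*}
f_{\good\good}(x)&=w\sqrt{\frac{uvx}{1-x}}\,I_1(z),&
f_{\bad\good}(x)&=vwI_0(z),\\
f_{\bad\bad}(x)&=w\sqrt{\frac{uv(1-x)}{x}}\,I_1(z),&
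f_{\good\bad}(x)&=uwI_0(z),
\end{align*}
where $I_0$ and $I_1$ are modified Bessel functions.
Then, for $0<m<N$,
\begin{equation}\label{eq:local}
\bigl|Np_{cd}(m,N-m)-f_{cd}(m/N)\bigr|\le\frac{\gamma^2(2\gamma+1)}{N}.
\end{equation}
Given $S_0=c$, the law of $n_\good/N$ restricted to $\{S_N=d\}$ converges weakly as $N\to\infty$.
The limit is $f_{cd}(x)\,dx$, plus an atom of mass $e^{-u}$ at $1$ if $c=d=\good$, or of mass $e^{-v}$ at $0$ if $c=d=\bad$.
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The lemma concerns the weights alone.
It does not assert that \eqref{eq:bound} remains an upper bound at finite $N$ when the sum is replaced by an integral against the limiting law.

\section{Conclusion}

For random codes on fading channels with states known at the receiver, the state-dependent bound follows from Gallager's argument applied to one state path.
For two states, its weights follow from the single event identity \eqref{eq:event}.
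The hypergeometric functions of the finite-length formulas compare two independent binomial variables, and the Bessel functions of the rare-transition regime compare their Poisson limits.

\begin{thebibliography}{99}

\bibitem{HCP12}
F.~Hamidi-Sepehr, J.-F.~Chamberland, and H.~Pfister, ``On the performance of random block codes over finite-state fading channels,'' arXiv:1202.0813, 2012.

\bibitem{Gal65}
R.~G.~Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, pp.~3--18, 1965.

\bibitem{Gal68}
R.~G.~Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{HCP14}
F.~Hamidi-Sepehr, J.-F.~Chamberland, and H.~D.~Pfister, ``On the performance of short block codes over finite-state channels in the rare-transition regime,'' arXiv:1403.7232, 2014.

\bibitem{Gab59}
K.~R.~Gabriel, ``The distribution of the number of successes in a sequence of dependent trials,'' \emph{Biometrika}, vol.~46, pp.~454--460, 1959.

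\bibitem{Ped71}
P.~J.~Pedler, ``Occupation times for two state Markov chains,'' \emph{J. Appl. Probab.}, vol.~8, pp.~381--390, 1971.

\bibitem{Sha25}
M.~T.~Shah, ``A note on exact state visit probabilities in two-state Markov chains,'' arXiv:2502.03073, 2025.

\bibitem{Pem26}
A.~Pemmasani, ``Occupation counts of rarely switching Markov chains: stratified local laws, support selection and the boundary layer,'' arXiv:2610.09258, 2026.

\bibitem{Pol25}
P.~Pollett, ``A note on the state occupancy distribution for Markov chains,'' arXiv:2503.17647, 2025.

\bibitem{DK11}
M.~Dekking and D.~Kong, ``Multimodality of the Markov binomial distribution,'' arXiv:1102.3613, 2011.

\bibitem{Tak57}
L.~Tak\'acs, ``On certain sojourn time problems in the theory of stochastic processes,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~8, pp.~169--191, 1957.

\bibitem{And77}
C.~L.~Anderson, ``Note on the advantage of first serve,'' \emph{J. Combin. Theory Ser. A}, vol.~23, p.~363, 1977.

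\bibitem{Kin76}
J.~G.~Kingston, ``Comparison of scoring systems in two-sided competitions,'' \emph{J. Combin. Theory Ser. A}, vol.~20, pp.~357--362, 1976.

\bibitem{BIKS18}
S.~J.~Brams, M.~S.~Ismail, D.~M.~Kilgour, and W.~Stromquist, ``Catch-Up: A rule that makes service sports more competitive,'' arXiv:1808.06922, 2018.

\bibitem{Ske46}
J.~G.~Skellam, ``The frequency distribution of the difference between two Poisson variates belonging to different populations,'' \emph{J. Roy. Statist. Soc.}, vol.~109, p.~296, 1946.

\bibitem{HL60}
J.~L.~Hodges and L.~Le~Cam, ``The Poisson approximation to the Poisson binomial distribution,'' \emph{Ann. Math. Statist.}, vol.~31, pp.~737--740, 1960.

\end{thebibliography}

\section*{Appendix: Proof of Lemma~\ref{lem:rare}}

By symmetry, it suffices to treat $d=\good$.
Keep the notation of the proof of Theorem~\ref{thm:type}.
For $0<m<N$ and $n=N-m$, identity \eqref{eq:event} gives
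\begin{equation}\label{eq:bin}
Np_{c\good}(m,n)=v\Pr(A_m+\kappa=B_{n-1}+1).
\end{equation}
Let $U$ and $V$ be independent Poisson variables with means $ux$ and $v(1-x)$.
For $j\in\{0,1\}$, the series $I_j(z)=\sum_{k\ge0}(z/2)^{2k+j}/(k!\,(k+j)!)$ gives Skellam's formula~\cite{Ske46},
\[
\Pr(U=V+j)=w\sum_{k\ge0}\frac{(ux)^{k+j}(v(1-x))^k}{(k+j)!\,k!}
=w\Bigl(\frac{ux}{v(1-x)}\Bigr)^{j/2}I_j(z).
\]
Taking $j=1-\kappa$, we obtain
\begin{equation}\label{eq:poi}
f_{c\good}(x)=v\Pr(U+\kappa=V+1).
\end{equation}
The series also shows that $f_{c\good}$ extends continuously to $[0,1]$.

Set $x=m/N$.
We compare \eqref{eq:bin} and \eqref{eq:poi} by the usual coin-by-coin coupling~\cite{HL60}.
The Bernoulli and Poisson laws of mean $q$ are at total variation distance $q(1-e^{-q})\le q^2$.
Coupling each coin independently with a Poisson variable thus gives $\Pr(A_m\ne U)\le u^2/N$ and $\Pr(B_n\ne V)\le v^2/N$.
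Moreover, $\Pr(B_{n-1}\ne B_n)=v/N$.
So \eqref{eq:bin} and \eqref{eq:poi} differ by at most $v(u^2+v^2+v)/N$, which proves \eqref{eq:local}.

For any continuous $\varphi$ on $[0,1]$, estimate \eqref{eq:local} and the convergence of Riemann sums yield
\[
\sum_{m=1}^{N-1}\varphi(m/N)\,p_{c\good}(m,N-m)\longrightarrow\int_0^1\varphi(x)f_{c\good}(x)\,dx.
\]
At the endpoints, Theorem~\ref{thm:type} gives $p_{\good\good}(N,0)=(1-u/N)^N\to e^{-u}$, $p_{\bad\good}(0,N)\le v/N\to0$, and $p_{\good\good}(0,N)=p_{\bad\good}(N,0)=0$.
This accounts for the atom and completes the proof.

\end{document}
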